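# The Edge of Chaos Is the Exact Threshold for Uniform Forgetting in Random Echo State Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a large Gaussian Echo State Network with biases forgets its initial state at a rate independent of its size. Mean-field theory predicts a critical spectral radius $g_c>1$, the edge of chaos. That prediction concerns initial states and inputs chosen independently of the weights, whereas the echo state property concerns all of them at once. For tanh and similar sigmoids, we prove that the threshold is the same: (i) below $g_c$, with high probability, all initial states are forgotten exponentially fast under all input sequences, at the mean-field rate, and (ii) from $g_c$ on, no such size-independent bound holds. The proof extends Gordon's comparison inequality to several vectors multiplied by one Gaussian matrix, and combines it with an inequality for the distance from a Gaussian point to the graph of a sigmoid.

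## 1. Introduction

An Echo State Network (ESN) feeds its input to a fixed random recurrent layer and trains only a readout [1]. For this to work, the state must be determined by the input history and not by the initialization. This requirement is the *echo state property* (ESP). It is usually tuned through the spectral radius $g$ of the recurrent matrix $\mathbf W$, and driven reservoirs often work well with $g>1$ [2].

Rigorous guarantees stop short of that regime. The classical condition $\|\mathbf W\|<1$ of [1] means $g<1/2$ for Gaussian weights. Its refinements by diagonal scaling [2, 3] ignore the drive, so they cannot pass $g=1$. The probabilistic analysis of [4] treats a fixed pair of states for $g<1$. The input-dependent test of [5] needs times at which every neuron is strongly driven, which does not happen in a wide Gaussian reservoir with bounded inputs.

Statistical physics offers a precise candidate for the threshold. Mean-field theory [6–9] finds a transition to chaos where a mean-square gain $\chi$ crosses one, and the same curve appears in deep networks [10]. The work closest to ours is that of Wainrib and Galtier [9], who use this criterion to define a *local* ESP. The criterion says nothing about initial states or inputs adapted to $\mathbf W$. It therefore leaves open whether the ordered phase $\chi<1$ contains further equilibria, cycles or chaotic invariant sets, any of which would destroy the ESP.

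We show that it contains none. Gordon's inequality [11, 12] is a natural tool for such a uniform statement, but it handles a single product $\mathbf W\mathbf x$, and a trajectory uses the same matrix many times. We remove this restriction with methods from spin glass theory: the Ghirlanda–Guerra identities [13, 14] and Panchenko's discovery that they force matrix-valued overlaps to be symmetric [15]. Mourrat [16] has used related perturbations to obtain one-sided bounds in nonconvex models. We prove the versions we need.

**Contributions.**

1. We prove the global ESP throughout the ordered phase, for every compact input set, with the optimal exponential rate (Theorem 1).
2. We prove an asymptotic Gordon inequality for any fixed number of vectors, with no convexity assumption (Theorem 2).

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $A\cdot B=\operatorname{tr}(A^\top B)$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. The variables $\xi,\zeta$ are independent standard normals, and $\gamma$ is their density. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

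## 2. Problem Setup and Assumptions

**Definition 1 (Echo State Network).** Let $\mathcal U\subset\mathbb R^d$ be compact and nonempty. Given inputs $\mathbf u_t\in\mathcal U$, the state $\mathbf x_t\in\mathbb R^n$ evolves as
$$\mathbf x_{t+1}=\phi(\mathbf h_t),\qquad \mathbf h_t=\mathbf W\mathbf x_t+\mathbf W_{\rm in}\mathbf u_t+\mathbf b,$$
where $\phi$ acts entrywise.

**Definition 2 (Echo States and Uniform Forgetting).** The network has the *ESP* if every left-infinite input sequence is compatible with exactly one left-infinite state sequence. It *forgets uniformly with constants* $(C,r)$, where $0<r<1$, if
$$\|\mathbf x_t-\mathbf x_t'\|\le Cr^t\|\mathbf x_0-\mathbf x_0'\| \tag{1}$$
for all $t\ge0$, all $\mathbf x_0,\mathbf x_0'\in\mathbb R^n$, and every input sequence driving both trajectories.

**Assumption 1 (Gaussian Weights).** The entries of $\mathbf W,\mathbf W_{\rm in},\mathbf b$ are independent centered Gaussians with variances $g^2/n$, $\sigma_{\rm in}^2$, $\sigma_b^2$, where $g>0$. All parameters, including $d$ and $\mathcal U$, are fixed as $n\to\infty$, and
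$$\sigma^2:=\sigma_b^2+\sigma_{\rm in}^2\min_{\mathbf u\in\mathcal U}\|\mathbf u\|^2>0 .$$

Thus $g$ is the limiting spectral radius of $\mathbf W$, and $\sigma^2$ is the variance of the weakest admissible drive.

**Assumption 2 (Sigmoidal Activation).** The function $\phi:\mathbb R\to[-1,1]$ is $C^1$, odd, nondecreasing, and concave on $[0,\infty)$, with $\phi'(0)=1$.

This covers tanh and the normalized erf, arctan and softsign. It implies that $\phi'$ is even, nonincreasing in $|h|$ and uniformly continuous, and that $0\le h\phi'(h)\le\phi(h)$ for $h\ge0$.

## 3. Main Theoretical Results

We first define the mean-field quantities. For $v>0$, let
$$q(v)=\mathbb E\phi(\sqrt v\xi)^2,\qquad c(v)=\mathbb E\phi'(\sqrt v\xi)^2,\qquad K(v)=vc(v)-q(v).$$
If $f$ is Lipschitz and $f(0)=0$, Gaussian integration by parts applied to $f(x)^2/x$ gives
$$\mathbb Ef'(\xi)^2-\mathbb Ef(\xi)^2=\mathbb E\big(f'(\xi)-f(\xi)/\xi\big)^2. \tag{2}$$
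Hence both $vc(v)$ and $K(v)$ have the form $\sqrt v\int\psi(h)e^{-h^2/2v}dh$ with a fixed nonzero $\psi\ge0$, and both are strictly increasing. Also, $q$ is nondecreasing, while $c(v)$ and $q(v)/v$ are nonincreasing. It follows that
$$v=g^2q(v)+\sigma^2$$
has a unique solution $v_*$, and that the right side exceeds $v$ for $v<v_*$. Put
$$m_*=q(v_*),\qquad \chi=g^2c(v_*).$$

**Remark 1 (Edge of Chaos).** The ratio $K/c$ increases from $0$ to $\infty$. Define $v_c$ by $K(v_c)/c(v_c)=\sigma^2$, and set
$$g_c=c(v_c)^{-1/2}>1 .$$
Substituting $g^2=(v_*-\sigma^2)/q(v_*)$ shows that $\chi-1$ has the sign of $v_*-v_c$. Since $v_*$ increases with $g$ and equals $v_c$ at $g_c$, this is also the sign of $g-g_c$.

**Theorem 1 (Exact Threshold and Rate).** Let Assumptions 1 and 2 hold.

(i) If $g<g_c$, then for every $r\in(\sqrt\chi,1)$ there is a constant $C$, independent of $n$, such that w.h.p. the network forgets uniformly with constants $(C,r)$.

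(ii) For every $g$, every $C$ and every $r<\min(1,\sqrt\chi)$, w.h.p. it does not. If $g>g_c$, there are moreover $\delta>0$, a constant input and two deterministic initial states such that, for each fixed $t$, w.h.p. $\|\mathbf x_t-\mathbf x_t'\|\ge\delta\sqrt n$.

The proof uses two tools. The first replaces a Gaussian matrix by Gaussian noise plus an error of controlled size.

**Theorem 2 (Gaussian Comparison for Several Vectors).** Fix $k$ and $B$, and let $m=O(n)$. Let $A\in\mathbb R^{n\times m}$, $\Xi\in\mathbb R^{n\times k}$, $Z\in\mathbb R^{m\times k}$ have independent $\mathcal N(0,1/n)$ entries. Let $\mathcal T_n$ be a deterministic compact set of pairs $(X,H)\in\mathbb R^{m\times k}\times\mathbb R^{n\times k}$ with $\|X\|_F,\|H\|_F\le B$. Suppose that
$$\limsup_n\mathbb P\big(\exists (X,H)\in\mathcal T_n:\ AX=H\big)>0 .$$
Then for every $\eta>0$, with probability tending to one along a subsequence, some $(X,H)\in\mathcal T_n$ satisfies
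$$\big\|\big(H-\Xi(X^\top X)^{1/2}\big)a\big\|\le\|Z^\top Xa\|+\eta\quad\text{for all unit }a\in\mathbb R^k. \tag{3}$$

*Proof.* **Step 1: discretization.** Fix $\varepsilon\in(0,1)$. In this proof, $C$ is independent of $\varepsilon$ and $n$, while constants in $O(\cdot)$ may depend on $\varepsilon$.

Take an $\varepsilon$-net of $\mathcal T_n$, contained in $\mathcal T_n$, of size at most $e^{C_\varepsilon n}$. There is a finite list of matrices $Q$, independent of $n$, such that every $X$ satisfies $Q-\varepsilon I\preceq X^\top X\preceq Q$ for one of them. Along a subsequence, the net points belonging to one fixed $Q$ include, with probability bounded below, a pair with $\|AX-H\|_F\le C\varepsilon$. Keep only these points.

Append to each $X$ the $k$ rows $(Q-X^\top X)^{1/2}$, and enlarge $A$ and $Z$ by independent entries. W.h.p. this changes $AX$, $Z^\top X$ and $\Xi(X^\top X)^{1/2}$ by at most $C\sqrt\varepsilon$. We obtain a finite set $\mathcal T$ on which $X^\top X=Q$, and
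$$\min_{\mathcal T}\|AX-H\|_F^2\le C\varepsilon\quad\text{with probability bounded below.} \tag{4}$$
It suffices to prove (3) for $\mathcal T$ with $\eta=C\sqrt\varepsilon$.

**Step 2: interpolation.** For $\tau\in[0,1]$ and $(X,H)\in\mathcal T$, define
$$E=H-\sqrt\tau AX-\sqrt{1-\tau}\,\Xi Q^{1/2},\qquad M=\sqrt{1-\tau}\,Z^\top X,$$
$$\Gamma=E^\top E,\qquad S=(\Gamma+\varepsilon I)^{1/2},\qquad D=S-M,\qquad \Psi=\|D\|_F^2 .$$
Let $\beta=C_\varepsilon/\varepsilon$, and let $P$ be the unique solution of $SP+PS=D+D^\top$. It is symmetric. Since $d\Gamma=S\,dS+dS\,S$,
$$U:=\beta\nabla_E\Psi=2\beta EP,\qquad V:=\beta\nabla_M\Psi=-2\beta D .$$

We add a small perturbation. Consider the countably many kernels $\kappa(X,X')=\psi(X)^\top\psi(X')$, where $\psi(X)$ is the sum or difference of two tensor products of equally many columns of $X$. Each kernel is a polynomial in $R=X^\top X'$, so it is bounded and is constant for $X=X'$. By polarization, these kernels span all polynomials in $R$ that vanish at $0$ and are invariant under $R\mapsto R^\top$. Rescale them so that their suprema are summable, and attach to each an independent centered Gaussian field $Y(X)$ with that covariance.

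Let $s=n^{3/4}$. List as $f_1,f_2,\dots$ the entries of $\Gamma$, the entries of $M$, and the fields $Y/\sqrt s$. For $\theta\in[0,3]^{\mathbb N}$, set
$$\Phi=\log\sum_{\mathcal T}\exp\Big(-\beta n\Psi+s\sum_j\theta_jf_j\Big),\qquad F(\tau,\theta)=\frac1n\mathbb E\Phi .$$
Write $\langle\cdot\rangle$ for the average over independent samples from the associated Gibbs measure. Samples are indexed by subscripts, and $R_{ij}=X_i^\top X_j$.

The norms of $E,M,U,V$ are bounded on $\mathcal T$ by a fixed polynomial in $\|A\|,\|\Xi\|,\|Z\|$, all of whose moments are $O(1)$. The Gaussian Poincaré inequality therefore gives, uniformly in $\tau$ and $\theta$,
$$\operatorname{Var}\Phi=O(n). \tag{5}$$

For two points of $\mathcal T$ with overlap $R$, corresponding rows of $E$ have cross-covariance $(\tau R+(1-\tau)Q)/n$. Corresponding rows of $M$ have cross-covariance $(1-\tau)R/n$. Gaussian interpolation yields
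$$2\partial_\tau F=\mathbb E\big\langle U_1^\top U_2\cdot(Q-R_{12})-V_1^\top V_1\cdot Q+V_1^\top V_2\cdot R_{12}\big\rangle+o(1). \tag{6}$$
Here the one-sample terms in $E$ vanish because $R_{11}=Q$. The Hessian in $M$ contributes $O(1/n)$, and the perturbation contributes $O(s/n)$. In particular, $\partial_\tau F=O(1)$.

**Step 3: concentration.** Regard $\Phi$ as a function of one coordinate $\theta_j$. It is convex, with $\Phi'=s\langle f_j\rangle$ and $\Phi''=s^2\langle(f_j-\langle f_j\rangle)^2\rangle$. We have $\mathbb E\langle f_j\rangle=O(1)$, by integration by parts in the case of the Gaussian fields. Thus
$$\int_1^2\mathbb E\big\langle(f_j-\langle f_j\rangle)^2\big\rangle\,d\theta_j=O(1/s).$$
For $0<y<1$, convexity and (5) give
$$\mathbb E|\Phi'(\theta_j)-\mathbb E\Phi'(\theta_j)|\le\mathbb E\Phi'(\theta_j+y)-\mathbb E\Phi'(\theta_j-y)+O(\sqrt n/y).$$
The integral over $[1,2]$ is $O(ys+\sqrt n/y)$, which is $o(s)$ for $y=n^{-1/8}$. So, if the $\theta_j$ are independent and uniform on $[1,2]$, then for every $j$,
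$$\mathbb E\big\langle|f_j-\mathbb E\langle f_j\rangle|\big\rangle\to0 \tag{7}$$
in mean over $\theta$.

We claim that for each $\tau\in(0,1)$,
$$\limsup_n\mathbb E_\theta\,\partial_\tau F\le0. \tag{8}$$
Suppose not. Since $\partial_\tau F$ is bounded, we can choose a subsequence and deterministic $\theta=\theta^{(n)}\in[1,2]^{\mathbb N}$ such that (7) holds for all $j$ while $\partial_\tau F$ stays above a positive constant. Passing to a further subsequence, assume that $\mathbb E\langle\Gamma\rangle\to\bar\Gamma$, that $\mathbb E\langle M\rangle\to\bar M$, and that the array $(R_{ij})$ converges in law under $\mathbb E\langle\cdot\rangle$. Steps 4 and 5 derive a contradiction.

**Step 4: the overlap is symmetric.** Let $J$ be a bounded continuous function of $(R_{ij})_{i,j\le\ell}$, and let $f=Y/\sqrt s$, where $Y$ has kernel $\kappa$. By (7), $\mathbb E\langle Jf(X_1)\rangle-\mathbb E\langle J\rangle\mathbb E\langle f\rangle\to0$. Integrating by parts in $Y$ gives
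$$\ell\,\mathbb E\langle J\kappa_{1,\ell+1}\rangle=\mathbb E\langle J\rangle\,\mathbb E\langle\kappa_{12}\rangle+\sum_{i=2}^\ell\mathbb E\langle J\kappa_{1i}\rangle+o(1).$$
By linearity, $\kappa_{ij}$ may be replaced by any power of $\alpha_{ij}=\|R_{ij}-R_{ij}^\top\|_F^2$. Hence, in the limiting array, the law of $\alpha_{1,\ell+1}$ given $(R_{ij})_{i,j\le\ell}$ is
$$\frac1\ell\Big(\mu+\sum_{i=2}^\ell\delta_{\alpha_{1i}}\Big),$$
where $\mu$ is the law of $\alpha_{12}$.

Suppose $\pi:=\mu([\delta,\infty))>0$ for some $\delta>0$. Let $\mathcal A_\ell$ be the event that $\alpha_{ij}\ge\delta$ for all $i<j\le\ell$. By exchangeability, for each $i\le\ell$,
$$\mathbb P(\mathcal A_\ell,\ \alpha_{i,\ell+1}<\delta)=\mathbb P(\mathcal A_\ell)(1-\pi)/\ell .$$
A union bound gives $\mathbb P(\mathcal A_{\ell+1})\ge\pi\,\mathbb P(\mathcal A_\ell)>0$. The limiting array is a Gram array. So there are arbitrarily long sequences of matrices $X_i$ with $X_i^\top X_i=Q$ and all $\alpha_{ij}\ge\delta$.

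Fix $\nu>0$. By Ramsey's theorem, we can select $2N$ of these matrices, with $N\ge1/\nu$, such that all $R_{ij}$ with $i<j$ lie within $\nu$ of one matrix $R_*$. Let $\bar X$ and $\bar X'$ be the averages of the first and last $N$. Then $\|\bar X\|_F^2$, $\|\bar X'\|_F^2$ and $\bar X\cdot\bar X'$ all equal $\operatorname{tr}R_*+O(\nu)$. Therefore $\|\bar X-\bar X'\|_F=O(\sqrt\nu)$, and
$$R_*=\bar X^\top\bar X'+O(\nu)=\bar X^\top\bar X+O(\sqrt\nu).$$
For small $\nu$, this contradicts $\alpha_{ij}\ge\delta$. Thus $\mathbb E\langle\alpha_{12}\rangle\to0$.

**Step 5: the sign of the derivative.** By (7) and the moment bounds, $S,D,P,V$ converge in every $L^p$ to their values $\bar S,\bar D,\bar P,\bar V$ at $(\bar\Gamma,\bar M)$.

By rotation invariance of $Z$, replacing $M$ by $e^{t\Omega}M$ with $\Omega$ antisymmetric does not change $F$. Differentiating at $t=0$ and letting $n\to\infty$ shows that $\bar M\bar D^\top$ is symmetric. Hence $\bar M\bar S$, $\bar D\bar S$ and $\bar S^{-1}\bar D$ are symmetric. The last of these solves the equation defining $\bar P$, so $\bar P=\bar S^{-1}\bar D$. Consequently,
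$$U^\top U\to4\beta^2\bar P\bar\Gamma\bar P\preceq4\beta^2\bar P\bar S^2\bar P=\bar V^\top\bar V. \tag{9}$$

By Step 4, we may replace $Q-R_{12}$ by its symmetric part $\Sigma=\frac12(X_1-X_2)^\top(X_1-X_2)\succeq0$. Then (6) becomes
$$2\partial_\tau F=\mathbb E\big\langle(U_1^\top U_2-\bar V^\top\bar V)\cdot\Sigma\big\rangle+o(1).$$
Since $U_1^\top U_2\cdot\Sigma\le\frac12(U_1^\top U_1+U_2^\top U_2)\cdot\Sigma$, relation (9) gives $\limsup\partial_\tau F\le0$. This contradiction proves (8).

**Step 6: conclusion.** The perturbation changes $\mathbb E\Phi$ by $O(s+\sqrt{sn})=o(n)$. Integrating (8) with Fatou's lemma therefore gives $F(1,0)\le F(0,0)+o(1)$.

At $\tau=1$, we have $\Psi=\|AX-H\|_F^2+k\varepsilon$. So (4) and (5) give $F(1,0)\ge-C\beta\varepsilon-o(1)$. At $\tau=0$ and $\theta=0$, we have $\Phi/n\le\beta\varepsilon-\beta\min_{\mathcal T}\Psi$. By (5) again, w.h.p. $\min_{\mathcal T}\Psi\le C\varepsilon$ at $\tau=0$. For the minimizer and any unit $a$,
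$$\|Ea\|\le\|Sa\|\le\|Ma\|+\sqrt{C\varepsilon}.\qquad\blacksquare$$

The second tool bounds how much an error in the preactivation can correlate the activation with independent noise.

**Lemma 1 (Two Gaussian Inequalities).** Let $h=\sqrt v\,\xi+e$, where $e\in L^2$ may depend arbitrarily on $\xi$ and $\zeta$. For $0<\bar v\le v$,
$$\big(\mathbb E\zeta\phi(h)\big)^2\le c(v)\,\|e\|_2^2, \tag{10}$$
$$\big(\mathbb E\zeta\phi(h)\big)^2\le\frac{\|e\|_2^2}{\bar v}\big(\mathbb E\phi(h)^2+K(\bar v)\big). \tag{11}$$

*Proof.* Changing the sign of $\zeta$ if needed, assume $w:=\mathbb E\zeta\phi(h)\ge0$.

**Proof of (10).** Let $y=\sqrt v\xi$ and $t>0$. Pointwise,
$$t\zeta\big(\phi(y+e)-\phi(y)\big)-\frac{e^2}2\le\int_0^\infty\big(t|\zeta|\,\phi'(y+s\operatorname{sign}\zeta)-s\big)_+ds .$$
Shifting a centered Gaussian cannot increase the mean of an even function that is nonincreasing in $|y|$ (Anderson's inequality). So, given $\zeta$, the right side has mean at most $t^2\zeta^2c(v)/2$. As $\mathbb E\zeta\phi(y)=0$, we get $2tw\le\|e\|_2^2+t^2c(v)$. Optimizing over $t$ gives (10).

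**Proof of (11).** Let $f(x)=t\phi(\sqrt{\bar v}\,x)$, and let $\Delta(y,z)$ be the squared distance from $(y,z)$ to the graph of $f$. We will show that
$$\mathbb E\Delta(s\xi,\zeta)\ge1-\mathbb E\big(f'(\xi)-f(\xi)/\xi\big)^2\qquad\text{for all }s\ge1. \tag{12}$$
By (2), the right side equals $1-t^2K(\bar v)$. For $s=\sqrt{v/\bar v}$, we have $\Delta(s\xi,\zeta)\le e^2/\bar v+(t\phi(h)-\zeta)^2$. Thus (12) gives
$$2tw\le\|e\|_2^2/\bar v+t^2\big(\mathbb E\phi(h)^2+K(\bar v)\big),$$
and optimizing over $t$ gives (11).

*Reduction to $s=1$.* Since $\Delta(y,-z)=\Delta(-y,z)$, it suffices to show that $\Delta(y,z)+\Delta(-y,z)$ is nondecreasing in $y>0$ for each $z\ge0$. Let $x_1=y+a_1$ and $x_2=-y+a_2$ be the abscissas of nearest points to $(y,z)$ and $(-y,z)$. The function is locally Lipschitz with derivative $2(a_2-a_1)$ almost everywhere, and stationarity gives
$$a_i=f'(x_i)\big(z-f(x_i)\big).$$
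If $a_2<0$, then $x_2<0$ and the right side is nonnegative, which is impossible. So $a_2\ge0$. If $a_1>a_2$, then $x_1>|x_2|$. This gives $f'(x_2)\ge f'(x_1)$ and $z-f(x_2)\ge z-f(x_1)>0$, so $a_2\ge a_1$, a contradiction. Hence the derivative is nonnegative.

*The case $s=1$.* Write the right half of the graph in polar form as $\rho\,\mathbf n(\rho)$, $\rho>0$, where $\mathbf n=(\cos\Theta,\sin\Theta)$. Let $\mathbf g=(\xi,\zeta)$ and
$$T=\|\mathbf g\|^2-\Delta(\xi,\zeta)=\sup_{\rho>0}\big(2\rho\,|\mathbf g^\top\mathbf n(\rho)|-\rho^2\big)\ge0 .$$
For $\lambda>0$, we have $T>\lambda$ exactly when $|\mathbf g^\top\mathbf n(\rho)|>b(\rho):=\frac12(\rho+\lambda/\rho)$ for some $\rho$. The function $b$ has its minimum $\sqrt\lambda$ at $\rho=\sqrt\lambda$.

We now count level crossings, as in Rice's formula. Suppose $\mathbf g^\top\mathbf n-b$ is negative at $\sqrt\lambda$ and positive somewhere. At its first zero in that direction, $\mathbf g=b\,\mathbf n+z\,\mathbf n^\perp$ with $(\Theta'z-b')\operatorname{sign}b'\ge0$. The map $(\rho,z)\mapsto b\,\mathbf n+z\,\mathbf n^\perp$ has Jacobian $|\Theta'z-b'|$. The area formula, applied to both signs of $\mathbf g$, gives
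$$\mathbb P(T>\lambda)\le\mathbb P(\xi^2\ge\lambda)+2\int_0^\infty\gamma(b)\,\mathbb E\big(|\Theta'|\xi-|b'|\big)_+\,d\rho .$$

Integrate over $\lambda$. For fixed $\rho$, put $a=\rho|\Theta'|$ and substitute $y=\rho b'$, so that $b=\rho-y$ and $|d\lambda|=2\rho\,|dy|$. Then
$$\mathbb ET\le1+4\int_0^\infty\!\!\int_{\mathbb R}\gamma(\rho-y)\,\mathbb E(a\xi-|y|)_+\,dy\,d\rho .$$
We have $\mathbb E(a\xi-|y|)_+=\int_0^a\gamma(y/u)\,du$, and for $0<u\le a$,
$$\int\gamma(\rho-y)\gamma(y/u)\,dy=\frac u{\sqrt{1+u^2}}\,\gamma\Big(\frac\rho{\sqrt{1+u^2}}\Big)\le u\,\gamma\Big(\frac\rho{\sqrt{1+a^2}}\Big).$$
Therefore
$$\mathbb ET\le1+2\int_0^\infty a^2\,\gamma\Big(\frac\rho{\sqrt{1+a^2}}\Big)d\rho .$$

Return to the abscissa $x>0$. There $\rho^2=x^2+f^2$ and $a=(f-xf')/(x+ff')$. Since $f\ge xf'\ge0$,
$$\frac\rho{\sqrt{1+a^2}}=\frac{x+ff'}{\sqrt{1+f'^2}}\ge x,\qquad a^2\frac{d\rho}{dx}=\frac{(f-xf')^2}{(x+ff')\rho}\le\Big(f'-\frac fx\Big)^2 .$$
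Thus $\mathbb ET\le1+\mathbb E(f'(\xi)-f(\xi)/\xi)^2$. As $\mathbb E\Delta=2-\mathbb ET$, this is (12). $\blacksquare$

*Proof of Theorem 1(i).* **Step 1: reduction to one neuron.** Fix an integer $L$, to be chosen in Step 4. We show that w.h.p. the Jacobian of $\mathbf x_0\mapsto\mathbf x_L$ has norm less than $r^L$, for all $\mathbf x_0\in[-1,1]^n$ and all inputs.

A trajectory and a tangent vector satisfy
$$\mathbf x_{t+1}=\phi(\mathbf h_t),\qquad\dot{\mathbf x}_{t+1}=\phi'(\mathbf h_t)\odot\dot{\mathbf h}_t, \tag{13}$$
where $\dot{\mathbf h}_t=\mathbf W\dot{\mathbf x}_t$ and $\odot$ is the entrywise product. Write
$$(\mathbf W,\mathbf W_{\rm in},\mathbf b)=(gA_1,\ \sigma_{\rm in}\sqrt nA_2,\ \sigma_b\sqrt nA_3),\qquad A=[A_1,A_2,A_3].$$
For $0\le t<L$, give $X$ the columns $(g\mathbf x_t/\sqrt n,\sigma_{\rm in}\mathbf u_t,\sigma_b)$ and $(g\dot{\mathbf x}_t/\sqrt n,0,0)$. Give $H$ the columns $\mathbf h_t/\sqrt n$ and $\dot{\mathbf h}_t/\sqrt n$. The linear part of the dynamics is then $AX=H$, with $k=2L$.

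Let $\mathcal T_n$ consist of all pairs of norm at most $B$ built from sequences that satisfy (13) and
$$\mathbf x_0\in[-1,1]^n,\qquad\mathbf u_t\in\mathcal U,\qquad\|\dot{\mathbf x}_0\|=\sqrt n,\qquad\|\dot{\mathbf x}_L\|\ge r^L\sqrt n,$$
with $\mathbf h_t,\dot{\mathbf h}_t$ otherwise free. Choose $B$ large enough to include all true trajectories with such initial data when $\|A\|\le3$, which holds w.h.p. If our claim fails, Theorem 2 applies.

Fix $\eta>0$. W.h.p. the last $d+1$ rows of $Z$ have norm at most $\eta$. Also w.h.p., the joint empirical law of the rows of $\sqrt n\,\Xi$ and the first $n$ rows of $\sqrt nZ$ is within $\eta$ of $\mathcal N(0,I_{2k})$ in quadratic Wasserstein distance. Fix a realization for which these properties and (3) hold.

Couple a uniform index $i\in\{1,\dots,n\}$ optimally with a standard Gaussian vector $(\mathbf y,\mathbf z)\in\mathbb R^k\times\mathbb R^k$. The $i$th coordinates of our vectors become random variables $x_t,h_t,\dot x_t,\dot h_t$ that obey (13). Put
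$$m_t=\mathbb Ex_t^2,\qquad w_t=\|\mathbb E\,\mathbf zx_t\|,\qquad p_t=\|\dot x_t\|_2,\qquad\dot w_t=\|\mathbb E\,\mathbf z\dot x_t\| .$$
From now on, $o(1)$ refers to $\eta\to0$ with $L$ fixed. Applying (3) to each column gives
$$h_t=G_t+e_t,\quad\|e_t\|_2\le gw_t+o(1),\qquad\dot h_t=\dot G_t+\dot e_t,\quad\|\dot e_t\|_2\le g\dot w_t+o(1). \tag{14}$$
Here the $G_t,\dot G_t$ are the entries of $(X^\top X)^{1/2}\mathbf y$. They are jointly Gaussian and independent of $\mathbf z$, with
$$v_t:=\operatorname{Var}G_t\ge g^2m_t+\sigma^2,\qquad\operatorname{Var}\dot G_t=g^2p_t^2 .$$
By construction, $p_0=1$ and $p_L\ge r^L$. We will contradict the last inequality.

**Step 2: the errors decay.** Define
$$\bar v_t=g^2\min(m_t,m_*)+\sigma^2\le\min(v_t,v_*),\qquad\Lambda_t=g^2w_t^2/\bar v_t .$$
We can write $w_{t+1}=\mathbb E\zeta\phi(h_t)$, where $\zeta$ is a unit linear combination of the entries of $\mathbf z$. Since
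$$\bar v_tc(v_t)\le\bar v_tc(\bar v_t)\le v_*c(v_*)=m_*+K(v_*),$$
inequality (10) gives $w_{t+1}^2\le\Lambda_t(m_*+K(v_*))+o(1)$. Since $K$ is increasing, (11) gives $w_{t+1}^2\le\Lambda_t(m_{t+1}+K(v_*))+o(1)$.

The fixed-point equation implies $g^2K(v_*)=\sigma^2-(1-\chi)v_*$. Taking the smaller of the two bounds,
$$g^2w_{t+1}^2\le\Lambda_t\big(\bar v_{t+1}-(1-\chi)v_*\big)+o(1)\le\chi\Lambda_t\bar v_{t+1}+o(1).$$
Thus
$$\Lambda_{t+1}\le\chi\Lambda_t+o(1). \tag{15}$$
As $\Lambda_0\le g^2/\sigma^2$, it follows that $\|e_t\|_2^2\le(g^2v_*/\sigma^2)\chi^t+o(1)$.

**Step 3: the variance recovers.** Let $\mathcal F(m)=q(g^2m+\sigma^2)$. Since $\phi^2$ is 2-Lipschitz,
$$m_{t+1}\ge\mathcal F(m_t)-2\|e_t\|_2 .$$
Fix $m'\in(0,m_*)$. The map $\mathcal F$ is nondecreasing, and $\mathcal F(m)-m\ge\kappa$ on $[0,m']$ for some $\kappa>0$. Once $\|e_t\|_2\le\kappa/4$, the sequence $m_t$ therefore gains at least $\kappa/2$ per step until it exceeds $m'$, and then stays above $m'$.

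Recall that $c$ is continuous and nonincreasing, and that $\phi'$ is bounded and uniformly continuous. So for every $\nu>0$ there is a time $t_0$, *independent of $L$*, such that for small $\eta$ and $t_0\le t<L$,
$$g\sqrt{c(v_t)}\le\sqrt\chi+\nu,\qquad2g\,\|\phi'(h_t)-\phi'(G_t)\|_4\le\nu. \tag{16}$$

**Step 4: tangent vectors contract.** The variables $\phi'(G_t)^2$ and $G_t^2$ are oppositely monotone in $|G_t|$, so their covariance is nonpositive. Splitting $\dot G_t$ into a multiple of $G_t$ and an independent part gives
$$\|\phi'(G_t)\dot G_t\|_2\le g\sqrt{c(v_t)}\,p_t .$$
For a unit linear combination $\zeta$ of the entries of $\mathbf z$, we also have $\mathbb E\zeta\phi'(G_t)\dot G_t=0$ and $\|\zeta\phi'(G_t)\|_2=\sqrt{c(v_t)}$.

Insert these facts into $\dot x_{t+1}=\phi'(h_t)(\dot G_t+\dot e_t)$. Hölder's inequality, $\|\xi\|_4<2$, (14) and (16) give, for $t\ge t_0$,
$$p_{t+1}\le(\sqrt\chi+2\nu)p_t+g\dot w_t+o(1),$$
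$$\dot w_{t+1}\le\nu p_t+(\sqrt\chi+2\nu)\dot w_t+o(1).$$
The coefficient matrix is diagonalizable with spectral radius $r_1=\sqrt\chi+2\nu+\sqrt{g\nu}$. Choose $\nu$ so that $r_1<r$.

For $t<t_0$, we use $\dot w_t\le p_t$ and $p_{t+1}\le2gp_t+o(1)$. Altogether $p_L\le C_1r_1^L+o(1)$, with $C_1$ independent of $L$. Choose $L>t_0$ with $C_1r_1^L<r^L$, and then choose $\eta$ small. This contradicts $p_L\ge r^L$ and proves the claim of Step 1.

Hence w.h.p. every $L$-step map is $r^L$-Lipschitz on the convex set $[-1,1]^n$. Every one-step map is $3g$-Lipschitz and sends $\mathbb R^n$ into this cube. This gives (1) with $C=(\max(1,3g)/r)^L$. $\blacksquare$

*Proof of Theorem 1(ii).* This is the classical two-trajectory calculation [7, 10], which Theorem 2 also justifies. Use a constant input of minimal norm and the initial states
$$\mathbf x_0=\sqrt{m_*}\,(1,1,1,\dots),\qquad\mathbf x_0'=\sqrt{m_*}\,(1,-1,1,\dots).$$
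Let $a_j$ be the coefficients of $\phi(\sqrt{v_*}\,\cdot)$ in the orthonormal Hermite basis. Define $d_0=m_*$ and
$$d_{t+1}=\Pi(d_t),\qquad\Pi(d)=\sum_ja_j^2\big[1-(1-g^2d/v_*)^j\big].$$
We claim that $\|\mathbf x_t-\mathbf x_t'\|^2/2n\to d_t$ in probability for each fixed $t$.

Otherwise, repeat Step 1 with these two trajectories as columns, letting $\mathcal T_n$ require a fixed deviation from $d_t$. The initial states are deterministic, so we may choose the realization with $w_0,w_0'=o(1)$. By (10) and (14), all errors are then $o(1)$. By induction, both Gaussian preactivations at time $s$ have variance $v_*+o(1)$, and their covariance is $v_*-g^2d_s+o(1)$. Mehler's formula then rules out the deviation.

The map $\Pi$ is increasing and sends $(0,m_*]$ into itself, so $d_t$ is positive and nonincreasing. Moreover,
$$\lim_{d\downarrow0}\frac{\Pi(d)}d=\frac{g^2}{v_*}\sum_jja_j^2=\chi .$$
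So either $\inf_td_t>0$ or $d_{t+1}/d_t\to\chi$, and the first alternative must hold when $\chi>1$. In both cases, if $r<\min(1,\sqrt\chi)$, then $d_t>C^2r^{2t}d_0$ for some $t$. For this $t$, (1) fails w.h.p. $\blacksquare$

Theorem 1 gives the properties needed for reservoir computing.

**Corollary 1 (Echo States and Fading Memory).** If $g<g_c$, then w.h.p. the network has the ESP. The states produced by two input histories satisfy
$$\|\mathbf x_0-\mathbf x_0'\|\le C\|\mathbf W_{\rm in}\|\sum_{j\ge1}r^{j-1}\|\mathbf u_{-j}-\mathbf u_{-j}'\| .$$

*Proof.* By (1), trajectories started in the cube at time $-T$ converge as $T\to\infty$ to a limit that does not depend on the starting points. This gives existence and uniqueness. For the bound, change one input at a time and apply (1). $\blacksquare$

It also applies to weight-tied equilibrium layers [17] at initialization.

**Corollary 2 (Unique Equilibrium).** If $g<g_c$, then w.h.p., for every $\mathbf u\in\mathcal U$, the equation $\mathbf x=\phi(\mathbf W\mathbf x+\mathbf W_{\rm in}\mathbf u+\mathbf b)$ has exactly one solution. Fixed-point iteration converges to it geometrically from every starting point.

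*Proof.* By (1), some iterate of the map is a contraction of $\mathbb R^n$. $\blacksquare$

## 4. Insights

### 4.1 How Far Above One Can the Spectral Radius Go?

For tanh, $K(v)\sim\frac43v^3$ and $c(v)=1-2v+O(v^2)$ as $v\to0$. Remark 1 then gives
$$g_c=1+(1+o(1))\big(3\sigma^2/4\big)^{1/3}\qquad(\sigma\to0).$$
A small bias therefore enlarges the stable range by much more than its own size. As $\sigma\to\infty$, we have $g_c\to\infty$, so every spectral radius is admissible under a strong enough bias. The input set enters only through its point of smallest norm. No timing of the inputs, even one designed with knowledge of the weights, lowers the threshold.

### 4.2 Why Are There No Hidden Attractors?

The quantity $w_t$ measures how strongly a state is adapted to the weights. By (14), this adaptation allows a non-Gaussian error of size $gw_t$ in the next preactivation. The error can be used to renew the adaptation, or to pull neurons out of saturation and so raise the gain. Inequality (11) limits how well it can do both. As a result, adaptation per unit of variance contracts by the factor $\chi$ in (15), even far from the mean-field trajectory. This step relies on the shape of the sigmoid.

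## 5. Concluding Remarks

For Gaussian ESNs with a sigmoidal activation, uniform forgetting with size-independent constants holds exactly below the mean-field edge of chaos. In particular, the whole ordered phase has the global echo state property.

Our converse concerns fixed times. It does not exclude forgetting above $g_c$ on time scales that grow with $n$. We also do not treat leaky units, non-Gaussian weights, or thresholds tailored to a single time-varying input. Theorem 2 does not use the recurrent structure, and may help in other nonconvex problems where one Gaussian matrix acts on several vectors.
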